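# Safe Screening Beyond the Quadratic Loss: Hardness on Orthogonal Designs and a Complete Rule for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap Safe rules identify the equicorrelation set in finite time, for least squares and for other smooth losses alike. We show that the cost of exact identification nevertheless depends sharply on the loss. Consider $\ell_1$ regularization with a convex differentiable loss that is bounded below and, at some positive point, is locally $C^4$ with negative slope and non-zero third derivative. The logistic, probit, Poisson and exponential losses qualify. For every such loss, deciding whether a feature is active is as hard as PosSLP, the sign problem for arithmetic circuits. This holds for orthogonal designs and a fixed regularization parameter. When the loss has a Lipschitz derivative, there are orthogonal designs with $p$ features on which the Gap Safe test cannot discard the inactive feature until the primal iterate has $2^{\Omega(p)}$ bits. For logistic regression we prove a matching upper bound. On arbitrary rational data, a new safe rule discards every inactive feature after polynomially many exact arithmetic operations. Exact support identification for sparse logistic regression is therefore polynomial-time equivalent to PosSLP.

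## 1. Introduction

A safe screening rule removes a feature from a sparse estimation problem only when its optimal coefficient is provably zero (El Ghaoui et al., 2012). Dynamic rules repeat the test as the solver progresses (Bonnefoy et al., 2015). Ndiaye et al. (2017) built such rules from the duality gap for a wide class of generalized linear models. They proved that any converging solver then identifies the equicorrelation set in finitely many iterations, and pointed out that this set may be larger than the support.

Two questions remain: how long does identification take, and can a safe rule reach the support itself? Ndiaye et al. (2020) bound the identification time in terms of the smallest positive margin of a dual constraint, and Dantas et al. (2021) shrink the safe radius using local curvature. Neither work bounds the margin in terms of the data. For the Lasso this is harmless in theory. The problem is a quadratic program, so margins have polynomially many bits and the support is computable in polynomial time. With an orthogonal design, soft-thresholding suffices.

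Since the Gap Safe analysis is the same for all smooth losses, one may expect similar conclusions for logistic regression. We show that they fail for every *curved* loss, meaning one that satisfies the condition of the abstract (Definition 1):

- deciding whether a feature is active is PosSLP-hard, even for orthogonal designs and a fixed $\lambda$ (Corollary 7);
- on designs of condition number at most 10, one feature can enter and leave the path $2^{\Omega(p)}$ times while all other coefficients stay positive (Corollary 8);
- if the loss has a Lipschitz derivative, Gap Safe identification can require iterates with exponentially many bits, whatever the solver (Theorem 9).

In the other direction, we give a safe rule for logistic regression that finds the exact support in polynomially many arithmetic operations (Theorem 11). It needs rational data, and no assumption on rank, uniqueness or non-degeneracy.

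PosSLP was introduced by Allender et al. (2009). It is known to reduce to semidefinite feasibility (Tarasov and Vyalyi, 2008) and to the approximation of Nash equilibria (Etessami and Yannakakis, 2010). Bastounis et al. (2023) show that Lasso supports cannot always be computed from *inexact* data, whereas our data are exact. Mairal and Yu (2012) construct exponentially long Lasso paths, which necessarily visit exponentially many sign patterns.

Our lower bounds borrow two ideas. Four evaluations of a nonlinear function approximate a product (Lin et al., 2017), and such approximations become accurate enough on doubly exponentially small inputs (Miltzow and Schmiermann, 2021). Here the computation must be carried out by the minimizer of one well-conditioned convex function, in which each gate also acts back on its inputs. Our upper bound combines screening with the variable fixing ideas of Tardos (1986) and Végh (2016), and with a proximity argument in the style of Hochbaum and Shanthikumar (1990).

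Section 2 gives the background. Section 3 shows how a sparse model evaluates a circuit, and Section 4 derives the consequences for screening. Section 5 presents the rule for logistic regression. Section 6 classifies the usual estimators.

## 2. Notation and Background

The design $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$ and columns $X_j$. Scalar functions act on vectors coordinatewise. For $\lambda>0$ we consider

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}P_\lambda(\beta),\qquad P_\lambda(\beta):=\sum_{i=1}^n f(x_i^\top\beta)+\lambda\|\beta\|_1, \tag{1}$$

where $f$ is convex, differentiable and bounded below. In classification, the labels $\pm1$ are absorbed in the rows of $X$. In regression, our hard instances have a constant response, which is absorbed in $f$.

The dual problem maximizes $D_\lambda(\theta)=-\sum_i f^*(-\lambda\theta_i)$ over $\Delta_X=\{\theta:\|X^\top\theta\|_\infty\le1\}$. Its solution $\hat\theta$ is unique, and optimality is characterized by

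$$\hat\theta=-f'(X\hat\beta)/\lambda\in\Delta_X,\qquad X_j^\top\hat\theta=\operatorname{sign}(\hat\beta_j)\ \text{ whenever }\hat\beta_j\ne0. \tag{2}$$

The *margin* of feature $j$ is $1-|X_j^\top\hat\theta|$. The equicorrelation set $\mathcal E_\lambda$ consists of the features with zero margin. The support $\mathcal S_\lambda\subseteq\mathcal E_\lambda$ consists of the features that are non-zero in some solution. A safe rule is *complete* if it discards every feature outside $\mathcal S_\lambda$.

**Definition 1 (Curved Loss)** *The loss $f$ is curved if there is $t_0>0$ such that $f$ is $C^4$ near $t_0$, $f'(t_0)<0$ and $f'''(t_0)\neq0$.*

Convexity then forces $f''(t_0)>0$ and $f'(0)<f'(t_0)$.

**Proposition 2 (Gap Safe Sphere, Ndiaye et al., 2017)** *Assume that $f'$ is $1/\gamma$-Lipschitz. For $\beta\in\mathbb R^p$ and $\theta\in\Delta_X$, let $r^2=2(P_\lambda(\beta)-D_\lambda(\theta))/(\gamma\lambda^2)$. Then $\|\theta-\hat\theta\|_2\le r$. In particular, feature $j$ can be discarded when*

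$$|X_j^\top\theta|+r\|X_j\|_2<1. \tag{3}$$

A *straight-line program* computes a polynomial $Q\in\mathbb Z[x]$ from $1$ and $x$ by additions, subtractions and multiplications. PosSLP asks whether the integer computed by a program that does not use $x$ is positive. It is not known to lie in NP.

By *arithmetic operations* we mean exact $+,-,\times,\div$ and comparisons of rationals, counted at unit cost. A decision problem is solvable with polynomially many of them if and only if it is solvable in polynomial time with a PosSLP oracle (Allender et al., 2009). *Polynomial time* always refers to the bit model, and *size* means bit length.

Section 5 uses the following standard results.

**Proposition 3**

1. *(Frank and Tardos, 1987) Given $g\in\mathbb Q^N$ and $m$, $\operatorname{poly}(N,m)$ arithmetic operations produce an integer vector $\bar g$ of size $\operatorname{poly}(N,m)$ such that $\bar g^\top v$ and $g^\top v$ have the same sign for every rational $v$ of size at most $m$.*
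2. *(Grötschel et al., 1988, Theorem 6.4.1) Given a strong separation oracle for a non-empty rational polytope and a bound on the size of its vertices, a point of the polytope can be found in oracle-polynomial time.*
3. *(Tardos, 1986) A linear program can be solved with a number of arithmetic operations polynomial in the size of its constraint matrix alone.*
4. *(Brent, 1976) For $|z|\le2^m$, a rational $w>0$ with $|\log w-z|\le2^{-2^k}$ can be computed with $\operatorname{poly}(m,k)$ arithmetic operations.*
5. *(Basu et al., 2006, Theorem 14.16) Let a subset of $\mathbb R^N$ be defined by a Boolean combination of polynomial inequalities of degree at most $D\ge2$, with integer coefficients of size at most $\tau$. Every boundary point of its projection on an axis is a root of a non-zero integer polynomial of degree $D^{O(N)}$, with coefficients of size $\tau D^{O(N)}$.*

The roundings in items 1 and 3 return integers of polynomial size, so they can be done by bisection. Item 4 is the arithmetic-geometric mean method, with square roots computed by Newton's iteration. One applies it to $z/2^m$ and squares the result $m$ times.

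## 3. Sparse Models as Arithmetic Circuits

In Sections 3 and 4 the loss $f$ is curved, and all constants depend on $f$ only. Fix a compact interval $T\subset(0,\infty)$ around $t_0$ such that, on a neighborhood of $T$, the loss is $C^4$ with $f'<0$, $f''>0$ and $f'''\ne0$. Let $I$ be the image under $-32f'$ of a non-trivial compact interval in the interior of $T$. For $\lambda\in I$, define $t_\lambda$ and $\kappa$ by

$$32f'(t_\lambda)+\lambda=0,\qquad \kappa=-\frac{f'''(t_\lambda)}{8f''(t_\lambda)}.$$

Then $|\kappa|$ is bounded away from $0$ and $\infty$ on $I$.

### 3.1 Multiplying with Four Observations

Let $\chi_1=(1,1,-1,-1)$, $\chi_2=(1,-1,1,-1)$ and $\chi_3=(1,-1,-1,1)$. These vectors and $\mathbf 1$ are mutually orthogonal. Each $\chi_i$ is the coordinatewise product of the other two.

**Lemma 4** *Let $z=t\mathbf 1+a\chi_1+b\chi_2+c\chi_3$, and assume that $\rho=|t-t_\lambda|+|a|+|b|+|c|$ is below a small constant. Then*

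$$\tfrac14\mathbf 1^\top f'(z)=f'(t)+O(a^2+b^2+c^2),$$

$$\tfrac14\chi_3^\top f'(z)=c\,\big(f''(t_\lambda)+O(\rho)\big)+ab\,\big(f'''(t_\lambda)+O(\rho)\big),$$

*and the symmetric formulas hold for $\chi_1$ and $\chi_2$.*

**Proof** The first formula is a Taylor expansion. For the second, the left-hand side at $c=0$ equals $\frac14\int_{-a}^a\int_{-b}^b f'''(t+r+s)\,ds\,dr$. Its derivative in $c$ is the mean of the four values $f''(z_i)$. ∎

### 3.2 Building the Design

A *network* has nodes arranged in layers $0,\dots,H$. Layer $0$ consists of two sources $o,o'$, and layer $H\ge1$ consists of two outputs. A *gate* has a sign $\sigma=\pm1$, a target $v$, and two possibly equal inputs $u,w$ in the layer before $v$. We require that each node occurs at most eight times in gates, counting multiplicities, and each output at most twice.

Every node owns eight *blocks* of four rows. Let $S_v$ be the indicator vector of the 32 rows owned by $v$. We give each node exactly eight *slots*, a slot being a vector $\pm\chi_i$ supported on one block:

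- Each gate takes a block owned by its target. There, $u$, $w$ and $v$ receive $\chi_1$, $\chi_2$ and $\sigma\chi_3$.
- One further block of the first output is the *probe*. There, the two outputs receive $\chi_1$ and $\chi_2$.
- A node with fewer than eight slots receives $\chi_1$ in as many of its own unused blocks as needed.

There are enough blocks, because a node has a slot in each used block that it owns. Let $D_v$ be the sum of the slots of $v$. The vectors $S_v,D_v$ are all mutually orthogonal, with squared norm 32.

The design has two columns $S_v\pm D_v$ per node, with coefficients $\beta_v^\pm$. We modify them at the sources using a small rational $\alpha>0$:

- To *rotate* a source, use the columns $(cS_v+sD_v)\pm(cD_v-sS_v)$, where $(c,s)=(1-\alpha^2,2\alpha)/(1+\alpha^2)$.
- To *load* a source, add one row in which its two columns have entries $\mp2\alpha$ and all other columns vanish.

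The *path design* rotates $o$ and loads $o'$. The *orthogonal design* rotates both, so its Gram matrix is $64\,\mathrm{Id}$.

On the rows owned by nodes, write $X\beta=\sum_v(t_vS_v+a_vD_v)$. We call $a_v$ the *amplitude* of $v$. Except at rotated sources, $t_v=\beta_v^++\beta_v^-$ and $a_v=\beta_v^+-\beta_v^-$.

**Proposition 5** *If $\alpha$ is below a small constant, the following holds for every network and every $\lambda\in I$. The solution of (1) is unique and continuous in $\lambda$, and all its coefficients equal $t_\lambda/2+O(\alpha)$. The largest absolute amplitude $M_h$ in layer $h$ satisfies $M_0=O(\alpha)$, $M_{h+1}\le M_h/2$ and $M_h\le2^{-2^h}$. For $v$ in layer $h\ge1$,*

$$a_v=\kappa\sum_{\text{gates with target }v}\sigma\,a_ua_w+O(M_{h-1}^3). \tag{4}$$

*Finally, $a_{o'}\neq0$. As $\alpha\to0$, the ratio $a_o/a_{o'}$ tends to $\lambda/|f'(0)|$ for the path design and to $1$ for the orthogonal design, uniformly in $\lambda$ and in the network.*

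**Proof** Consider a Euclidean ball of small constant radius around the point $t_v=t_\lambda$, $a_v=0$. On this ball all coefficients are positive, and the predictions of all owned rows lie in $T$. By orthogonality, $P_\lambda$ is strongly convex there with a constant modulus. Its gradient at the center comes only from the two source modifications, so it has norm $O(\alpha)$. Hence $P_\lambda$ has a strict local minimizer within distance $O(\alpha)$ of the center, continuous in $\lambda$. By convexity it is the unique solution.

Let $\bar M_h=\max_{k\ge h}M_k$, and take $v$ in layer $h\ge1$. Stationarity in $t_v$ and Lemma 4 give $f'(t_v)-f'(t_\lambda)=O(\bar M_{h-1}^2)$. Thus $|t_v-t_\lambda|=O(\bar M_{h-1}^2)$.

A block containing a slot of $v$ is owned by a node of layer $h$ or $h+1$. Lemma 4 therefore applies to it with $\rho=O(\bar M_{h-1})$. Summing over the eight slots, stationarity in $a_v$ reads

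$$a_v\big(8f''(t_\lambda)+O(\bar M_{h-1})\big)+\sum_{\text{gates with target }v}\sigma a_ua_w\big(f'''(t_\lambda)+O(\bar M_{h-1})\big)+O(\bar M_h\bar M_{h+1})=0. \tag{5}$$

The last term is the feedback of the gates that use $v$ as an input.

Applying (5) in all layers from $h$ on gives $\bar M_h\le C\bar M_{h-1}^2$ for a constant $C\ge1$. Take $\alpha$ so small that $C\bar M_0\le1/2$. Then $C\bar M_h\le2^{-2^h}$ and $\bar M_{h+1}\le\bar M_h/2$, so $\bar M_h=M_h$. Substituting these bounds in (5) proves (4).

At a source, the same computation gives $(32f''(t_\lambda)+O(\alpha))a_v+O(\alpha^2)=-\mu_v$. Here $\mu_v=\lambda s$ if the source is rotated, and $\mu_v=-2\alpha f'(-2\alpha a_v)$ if it is loaded. The last claim follows because $f'$ is continuous. ∎

### 3.3 The Simulation Theorem

**Theorem 6** *Let $f$ be curved. From a straight-line program for $Q\in\mathbb Z[x]$, one can build in polynomial time a design $X$ with a distinguished feature $\star$ and the following properties.*

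1. *The entries of $X$ lie in a finite set of rationals that depends on $f$ only. The matrix has full column rank, and its singular values lie in $[1,10]$.*
2. *There is a continuous map $x:I\to[-1,1]$, whose range contains $[-\frac12,\frac12]$, such that for all $\lambda\in I$,*
$$Q(x(\lambda))\ge1\implies\star\in\mathcal S_\lambda,\qquad Q(x(\lambda))\le-1\implies\star\notin\mathcal E_\lambda. \tag{6}$$
3. *All other coefficients are positive throughout $I$.*

*If the program does not use $x$, one can instead obtain $X^\top X=64\,\mathrm{Id}$, with item 1 unchanged and with (6) asserted at a single value $\lambda_0\in I$. This value is a rational multiple of $|f'(0)|$ and depends on $f$ only.*

**Proof** Fix a rational affine map $x_0$ that sends the two endpoints of $I/|f'(0)|$ into $(-1,-\frac12)$ and $(\frac12,1)$. By tracking numerators and denominators, we get a program for $\tilde Q(u)=D\,Q(x_0(u))\in\mathbb Z[u]$, where $D$ is a positive integer. Its length $\ell$ is linear in the original length.

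*Step 1: the network.* Represent each value of the program by a pair of nodes $(a,b)$, standing for $a/b$. Between consecutive layers, gates implement the following maps:

| Instruction | New pair |
|---|---|
| copy | $(ab,\ b^2)$ |
| constant $1$ | $(b^2,\ b^2)$ |
| product | $(aa',\ bb')$ |
| sum or difference | $(ab'\pm a'b,\ bb')$ |

Start with the pair $(o,o')$ and copy it through $J$ layers. Then use one layer per instruction, creating one new pair and copying the pairs that are still needed. A numerator is a target at most twice and an input at most three times. A denominator is a target at most once and an input at most seven times. The network is therefore admissible.

*Step 2: the first $J$ layers.* While the ratio $a/b$ stays bounded, (4) shows that copying from layer $h$ keeps $b\neq0$ and changes the ratio by $O(M_h)$. Since $\sum_hM_h=O(\alpha)$, the ratio in layer $J$ is $u(\lambda)=a_o/a_{o'}+O(\alpha)$. It is bounded and continuous in $\lambda$. Put $x(\lambda)=x_0(u(\lambda))$. For the path design and a small constant $\alpha$, this map has the required range.

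*Step 3: the computation.* Let $s_0\ne0$ be the amplitude of the denominator in layer $J$, and set $s_k=\kappa s_{k-1}^2$. Then $|s_k|\le|s_0|\le2^{-2^J}$. Let $y_k$ be the vector of amplitudes in layer $J+k$, divided by $s_k$. Equation (4) becomes

$$y_k=\Phi_k(y_{k-1})+O\big(|s_0|\,\|y_{k-1}\|_\infty^3\big),\qquad y_0=(u(\lambda),1),$$

where each coordinate of $\Phi_k$ is a signed sum of at most two products.

The exact recursion $\bar y_k=\Phi_k(\bar y_{k-1})$, started at $y_0$, keeps all denominators equal to $1$. It ends at $\bar y_\ell=(\tilde Q(u(\lambda)),1)$. Put $N_k=1+\|\bar y_k\|_\infty\le2^{O(2^k)}$ and $e_k=\|y_k-\bar y_k\|_\infty$. As long as $e_{k-1}\le1$,

$$e_k\le4N_{k-1}e_{k-1}+O\big(|s_0|N_{k-1}^3\big).$$

By induction, $e_k\le|s_0|2^{O(2^k)}\le1/2$ for all $k\le\ell$, provided that $J\ge\ell+C$ for a large constant $C$. Consequently, if $|\tilde Q(u(\lambda))|\ge1$, the product $ab$ of the two output amplitudes has the sign of $\tilde Q(u(\lambda))$.

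*Step 4: the distinguished feature.* Let $\theta$ be the dual solution of the problem built so far. Let $Z$ equal $-\operatorname{sign}(f'''(t_0))\chi_3$ on the probe and zero elsewhere. This vector is orthogonal to all columns. By Lemma 4,

$$Z^\top\theta=\omega\,ab, \tag{7}$$

where $\omega$ lies between two positive constants. We add the column $X_\star=U+Z$, with $U$ chosen so that $U^\top\theta=1$.

For the path design, take $U=S_v$ for a node $v$ of layer 1. It is the average of two columns with positive coefficients, so $U^\top\theta=1$ by (2). The Gram matrix of these two columns and $X_\star$ has eigenvalues $64$ and $50\pm\sqrt{2244}$. The remaining eigenvalues of $X^\top X$ are $64+O(\alpha^2)$. This proves item 1.

For the orthogonal design, fix a rational $e$ with $\lambda_0:=e|f'(0)|\in I$. Note that $0<e<32$. Support $U$ on 40 new rows, where all other columns vanish. Give it 32 entries equal to $e/32$ and eight entries $\pm r_1,\dots,\pm r_4$. By Lagrange's four-square theorem, the rationals $r_i$ can be chosen so that $\|U\|_2^2=60$. Then $X^\top X=64\,\mathrm{Id}$. On the new rows $\theta_i=|f'(0)|/\lambda$, so $U^\top\theta=1$ at $\lambda=\lambda_0$.

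In both cases $X_\star^\top\theta=1+\omega ab$. If $ab<0$, this number lies in $(0,1)$. The previous solution, extended by $\beta_\star=0$, then satisfies (2), and $\star\notin\mathcal E_\lambda$. If $ab>0$, the extended vector violates (2). It is the only candidate with $\beta_\star=0$, so $\star\in\mathcal S_\lambda$.

Finally, the restriction of $X$ to the owned rows has smallest singular value at least 1. So $P_\lambda$ is strongly convex, with constant modulus, on a ball of constant radius around the extended vector. At that vector it has a subgradient of norm $O(\alpha)$. The solution thus moves by $O(\alpha)$, which proves item 3. ∎

## 4. Consequences for Screening Strategies

### 4.1 Rules for a Fixed Parameter

**Corollary 7** *For every curved loss there is $\lambda_0>0$ such that PosSLP reduces in polynomial time to deciding whether $j\in\mathcal S_{\lambda_0}$, and to deciding whether $j\in\mathcal E_{\lambda_0}$. The designs used satisfy $X^\top X=64\,\mathrm{Id}$ and have entries in a fixed finite set.*

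**Proof** If a program computes the integer $N$, apply Theorem 6 to $Q=2N-1$. ∎

Thus no complete safe rule for a curved loss runs in polynomial time unless PosSLP is in P.

### 4.2 Rules Along the Path

For the Lasso with a design of full column rank, each sign pattern occupies an interval of values of $\lambda$ (Mairal and Yu, 2012). A single feature therefore cannot oscillate while the other signs stay fixed. With a curved loss it can.

**Corollary 8** *Let $f$ be curved. Consider designs with condition number at most 10 for which all coefficients except that of $\star$ are positive on $I$.*

1. *The feature $\star$ can enter and leave $\mathcal S_\lambda$ as many as $2^{\Omega(p)}$ times on $I$.*
2. *Deciding whether $\star\in\mathcal S_\lambda$ for some $\lambda\in I$ is NP-hard.*

**Proof** The Chebyshev polynomial $T_{2^k}$ results from $k$ iterations of $x\mapsto2x^2-1$. Only a bounded number of values is needed at a time, so Theorem 6 uses $p=O(k)$ features. On $[-\frac12,\frac12]$, the polynomial alternates between $1$ and $-1$ at least $2^k/3-2$ times. This proves item 1.

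For item 2, take a 3-CNF formula with $m$ clauses, each on three distinct variables. Let $q$ be the least power of two with $q\ge8m$. Make the variables independently true with probabilities $(1+T_{q^i}(x))/2$, for $i=1,2,\dots$. Let $V(x)$ be the expected number of violated clauses. Then $Q=4-8V$ is an integer polynomial with a program of polynomial length.

If the formula is unsatisfiable, $Q\le-4$ on $[-1,1]$. Otherwise take a satisfying assignment, and set $e_i=0$ for its true variables and $e_i=1$ for its false ones. Let $\varphi=\pi/2+\pi\sum_ie_iq^{-i}$, so that $\cos\varphi\in[-\frac12,\frac12]$. Modulo $2\pi$, each $q^i\varphi$ is within $\pi/(q-1)$ of $\pi e_i$. Hence $V(\cos\varphi)\le m\pi^2/(4(q-1)^2)\le1/4$, and $Q(\cos\varphi)\ge2$. We conclude by (6). ∎

### 4.3 Dynamic Gap Safe Rules

The next bound needs no complexity assumption.

**Theorem 9** *Let $f$ be curved, with $1/\gamma$-Lipschitz derivative. There are $\lambda_0>0$ and, for all large $J$, a design with $p=4J+O(1)$ features, $n=O(p)$ rows, entries in a fixed finite set and $X^\top X=64\,\mathrm{Id}$, such that the following holds at $\lambda_0$. Exactly one feature $\star$ lies outside the equicorrelation set, and its margin is at most $2^{-2^J}$. If a pair $(\beta,\theta)$ passes test (3) for $\star$, then its duality gap is at most $2^{-2^J}$. If moreover $\beta$ is rational, it has at least $2^J$ bits.*

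**Proof** Use the orthogonal design of Theorem 6 with $Q=-1$ and $J$ copying layers. Let $a,b$ be the output amplitudes. Step 3 gives $0<|a|\le3|b|$, and Proposition 5 gives $|b|\le2^{-2^{J+1}}$. By (7), the margin $\delta$ of $\star$ satisfies $0<\delta=O(b^2)$.

A small margin alone does not bound $r$, since $\hat\theta$ might lie near the boundary of the sphere. We rule this out. We have $f''\le1/\gamma$, and $f''$ is strictly monotone on a neighborhood of $T$. Hence $\max_Tf''<1/\gamma$. So the convex function $s\mapsto f^*(s)-\gamma s^2/2$ is strongly convex on $f'(T)$.

Suppose that the test succeeds, and put $d=\theta-\hat\theta$. Then $\|d\|_2\le r<1$. The difference $D_\lambda(\hat\theta)-D_\lambda(\theta)$ is a sum of Bregman divergences of $f^*$, one per row, plus the term $\lambda\hat\beta^\top X^\top(\hat\theta-\theta)\ge0$. Writing $d_B$ for the restriction of $d$ to the probe, we obtain

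$$r^2\ge\|d\|_2^2+c\,\|d_B\|_2^2$$

for a constant $c>0$. The column $X_\star$ has norm 8, and its restriction to the probe has norm 2. By the Cauchy–Schwarz inequality, $|X_\star^\top d|\le(8-c')r$ for a constant $c'>0$. Test (3) now gives $1-\delta+c'r<1$. Thus $r=O(b^2)$, and the gap is $O(b^4)$.

By the local strong convexity noted in Step 4, $\|\beta-\hat\beta\|_2=O(b^2)$. For the second output $v$ and large $J$, it follows that

$$0<|\beta_v^+-\beta_v^-|\le2|b|\le2^{-2^J}.$$

If these two coordinates are rational, the product of their denominators is at least $2^{2^J}$. ∎

**Remark 10** *The margins in these instances are tiny, and an unsafe rule could drop $\star$ with no visible effect on predictions. The results concern exact identification, which is the guarantee that safe rules are designed to give.*

## 5. A Complete Safe Rule for Logistic Regression

In this section $f(z)=\log(1+e^{-z})$. We use the bounds $|f'|\le1$, $0<f''\le1/4$ and $|f'''|\le f''$. The vector $\hat z=X\hat\beta$ is the same for all solutions.

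**Theorem 11** *For rational $X$ and $\lambda>0$ of total size $L$, a safe sphere of radius $2^{-2^k}$ can be computed with $\operatorname{poly}(L,k)$ arithmetic operations. The sets $\mathcal E_\lambda$ and $\mathcal S_\lambda$ can be computed with $\operatorname{poly}(L)$ arithmetic operations. Deciding membership in either set is polynomial-time Turing equivalent to PosSLP.*

The outer loop is a proximal Newton method, as in Lee et al. (2014). The difficulty is that the weights $f''(\hat z_i)$ may be doubly exponentially small. Standard bounds then give neither a starting point nor an efficient solver for the Newton subproblems. We obtain both from a proximity bound that does not depend on curvature.

Multiplying $X$ and $\lambda$ by a common denominator only rescales $\hat\beta$ and $\hat\theta$. We therefore assume that both are integral.

### 5.1 Finding an Approximate Solution

**Lemma 12 (Proximity)** *Let $W\subseteq\mathbb R^N$ be the range of an integer matrix of size $L$, and let $\phi_1,\dots,\phi_N$ be convex functions of one variable, possibly taking the value $+\infty$. Suppose that $x\in W$, that $x'$ is within $\eta$ of $W$ in sup norm, and that $g,g'\in W^\perp$ satisfy $g_l\in\partial\phi_l(x_l)$ and $g'_l\in\partial\phi_l(x'_l)$ for all $l$. Then $|x_l-x'_l|\le K\eta$ whenever $\phi_l$ is strictly convex, where $K=2^{\operatorname{poly}(L)}$.*

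**Proof** Choose $w\in W$ with $\|w-(x'-x)\|_\infty\le\eta$. Decompose $w$ into at most $N$ vectors of $W$ that have minimal supports and whose signs agree with those of $w$. By Cramer's rule, two non-zero entries of such a vector have ratio at most $\Delta=2^{\operatorname{poly}(L)}$ in absolute value.

Suppose that $\phi_l$ is strictly convex and $|w_l|>N\Delta\eta$. Some summand $c$ has $|c_l|>\Delta\eta$, so all its non-zero entries exceed $\eta$ in absolute value. On the support of $c$, the vector $x'-x$ therefore has the signs of $c$. Monotonicity of subdifferentials gives $c^\top(g'-g)>0$, which contradicts $c\in W$. Hence $K=N\Delta+1$ works. ∎

The lemma covers constraints $Ax\le b$ or $Ax=b$. Take $W=\{(x,Ax)\}$, with indicator functions on the added coordinates.

**Lemma 13** *Let $\Pi$ be a non-empty rational polytope of size $L$. Let each $\phi_l:\mathbb R\to\mathbb R$ be differentiable, and either linear or strictly convex. Assume that for any rational interval $C$ of positive length, some element of $\phi_l'(C)$ can be computed deterministically with polynomially many arithmetic operations. Then the strictly convex coordinates of a minimizer of $\sum_l\phi_l(x_l)$ over $\Pi$ can be found within $2^{-m}$ using $\operatorname{poly}(L,m)$ arithmetic operations.*

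**Proof** Take a grid of step $\eta=2^{-m}/(K+1)$. Let $\tilde\phi_l$ be piecewise linear, with slope on each grid interval $C$ equal to the computed element of $\phi'_l(C)$. This function is convex. Each of its subgradients at a point is a value of $\phi'_l$ at distance at most $\eta$ from that point. By Lemma 12, it suffices to minimize $\sum_l\tilde\phi_l$ exactly over $\Pi$.

The minimizers form a polytope $\Pi^*$. Its vertices are vertices of intersections of $\Pi$ with grid cells, so they have polynomial size. By Proposition 3(2), it remains to separate a given rational point $x$ from $\Pi^*$. If $x\notin\Pi$, return a violated constraint.

Otherwise, compute the left and right slopes $g^-,g^+$ at $x$. The point is optimal if and only if $(g^+)^\top d^+-(g^-)^\top d^-\ge0$ for all $d^\pm\ge0$ such that $d^+-d^-$ is in the tangent cone of $\Pi$ at $x$. These pairs form a cone with generators of polynomial size. If $x$ is not optimal, then $(g^+)^\top(v-x)<0$ for every vertex $v$ of $\Pi^*$.

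Rounding $(g^+,g^-)$ by Proposition 3(1) preserves all these signs. The optimality test then becomes an ordinary linear program. If it fails, the rounded $g^+$ separates $x$ from $\Pi^*$. ∎

### 5.2 Screening Relative to a Refit

Lemma 13 gives polynomially many digits, and we need exponentially many. Screening supplies them. Although all margins may be tiny, one of them is always comparable, up to a factor $2^{\operatorname{poly}(L)}$, to the distance between the solution and its *refit* on the safe active set.

Let $\psi_1,\dots,\psi_n$ be strictly convex quadratics with known rational coefficients. Let $\theta^+$ minimize $\psi(\theta)=\sum_i\psi_i(\theta_i)$ over $\Delta_X$, and assume that $\|\theta^+\|_\infty\le2$. Write the constraints as $a^\top\theta\le1$ for $a\in\{\pm X_j\}$, and put $B=1+\max_j\|X_j\|_1$. Given $\|\theta-\theta^+\|_\infty\le r$, we use the test

$$\text{discard }a\quad\text{if}\quad a^\top\theta+rB<1. \tag{8}$$

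It keeps every tight constraint and removes every constraint whose slack at $\theta^+$ exceeds $2rB$. Dropping the discarded constraints does not change the minimizer.

---

**Algorithm 1** Refit and screen

**Input:** $X$, $\psi$, $k$, and a precision $m$ polynomial in $L$

1. Approximate $\theta^+$ within $2^{-m}$ by applying Lemma 13 to $\Delta_X\cap[-2,2]^n$. Let $\mathcal A$ be the set of constraints kept by (8).
2. *Refit.* Compute the minimizer $c$ of $\psi$ subject to $a^\top c=1$ for all $a\in\mathcal A$.
3. *Rescale.* For an integer $e$, let $d_e$ approximate within $2^{-m}$ the minimizer of $\psi(c+2^{-e}d)$ over $\{d:\|d\|_\infty\le1,\ a^\top d\le0\ \forall a\in\mathcal A\}$, using Lemma 13. Say that $e$ *succeeds* if $\|d_e\|_\infty\le1/2$.
4. If $e=2^k$ succeeds, return $c+2^{-e}d_e$. Otherwise, find by bisection on $\{0,\dots,2^k\}$ an $e$ that succeeds while $e+1$ fails.
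5. *Screen.* Update $\mathcal A$ by (8), with $\theta=c+2^{-e}d_e$ and $r=2^{-e-m}$. Go to step 2.

---

**Proposition 14** *Algorithm 1 returns $\theta^+$ within $2^{-2^k}$ in sup norm after $\operatorname{poly}(L,k)$ arithmetic operations, whatever the coefficients of $\psi$.*

**Proof** After step 1, every constraint in $\mathcal A$ has slack at most $2^{1-m}B$. For large enough $m$, the equations of step 2 are then consistent. Otherwise there would be an integer vector $y$ of polynomial size with $\sum_ay_aa=0$ and $\sum_ay_a\ne0$. But $|\sum_ay_a|=|\sum_ay_a(1-a^\top\theta^+)|\le2^{1-m}B\|y\|_1<1$. So the refit exists in every round, and it is obtained by solving a linear system.

Let $s$ be the largest slack of $\theta^+$ in $\mathcal A$, with $s=0$ if $\mathcal A$ is empty. Apply Lemma 12 to the equality-constrained problem, with $x=(c,\mathbf 1)$ and $x'=(\theta^+,\mathbf 1)$. The multipliers of $\theta^+$ provide $g'$, because every real number is a subgradient of the indicator of a point. This gives

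$$\|\theta^+-c\|_\infty\le Ks, \tag{9}$$

with one constant $K=2^{\operatorname{poly}(L)}$ for all sets $\mathcal A$. Choose $m$ so that also $2^m>16KB$.

The exact minimizer in step 3 has norm $\min(1,2^e\|\theta^+-c\|_\infty)$. When this norm is below 1, the minimizer equals $2^e(\theta^+-c)$. Consequently:

- if $e$ succeeds, then $\|c+2^{-e}d_e-\theta^+\|_\infty\le2^{-e-m}$;
- if $e$ fails, then $\|\theta^+-c\|_\infty\ge2^{-e}/4$.

By (9), $\|\theta^+-c\|_\infty<1/8$, so $e=0$ succeeds. The bisection thus ends after $k$ trials, the test in step 5 is safe, and the returned point is accurate.

In step 5, the failure of $e+1$ and (9) give $s\ge2^{-e}/(8K)>2rB$. At least one constraint is therefore discarded, so there are at most $2p+1$ rounds. Each number $2^{-e}$ costs $O(k)$ operations by repeated squaring. ∎

### 5.3 Proof of Theorem 11

*Starting point.* Every solution has $\|\hat\beta\|_1\le P_\lambda(0)/\lambda\le n$. Apply Lemma 13 to the objective $\sum_if(z_i)+\lambda\mathbf 1^\top(\beta^++\beta^-)$ on the polytope

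$$\{(\beta^+,\beta^-,z):\ 0\le\beta^\pm\le n,\ z=X(\beta^+-\beta^-)\}.$$

The required slopes come from Proposition 3(4), since $f'(\log w)=-1/(1+w)$. This gives $\hat z$ to any polynomial number of digits.

*Newton step.* Suppose that $\|z-\hat z\|_\infty\le\rho\le1/(2K')$, where $K'=3K+4$ and $K$ is the constant of Lemma 12 for $W=\{(\beta,X\beta)\}$. Compute rationals $w_i$ such that $z_i'=\log w_i$ is within $\rho^2$ of $z_i$. Both $f'(z_i')$ and $f''(z_i')$ are rational functions of $w_i$. Define quadratics $q_i$ by

$$q_i'(s)=f'(z_i')+f''(z_i')(s-z_i).$$

Let $z^+$ be the vector of predictions at the minimum of $\sum_iq_i(x_i^\top\beta)+\lambda\|\beta\|_1$.

Define $s_i$ by $q_i'(s_i)=f'(\hat z_i)$. The bound $|f'''|\le f''$ gives

$$\left|\frac{f'(\hat z_i)-f'(z'_i)}{f''(z'_i)}-(\hat z_i-z'_i)\right|\le(\hat z_i-z'_i)^2,$$

and so $|s_i-\hat z_i|\le3\rho^2$. Apply Lemma 12 to the quadratic problem, with $x'=(\hat\beta,s)$ and $g'=(\lambda X^\top\hat\theta,-\lambda\hat\theta)$. We obtain

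$$\|z^+-\hat z\|_\infty\le3(K+1)\rho^2.$$

The dual solution $\theta^+_i=-q_i'(z_i^+)/\lambda$ minimizes a separable strictly convex quadratic over $\Delta_X$, and $\|\theta^+\|_\infty\le2$. Each $z_i^+$ is a known affine function of $\theta_i^+$, whose slope has magnitude $\lambda/f''(z_i')\le2^{2^{\operatorname{poly}(L)}}$. Proposition 14 therefore yields $z^+$ within $\rho^2$ after $\operatorname{poly}(L,\log\log(1/\rho))$ operations.

One step thus replaces $\rho$ by $K'\rho^2$. Starting from $\rho=1/(2K')$, the error after $k$ steps is at most $2^{-2^k}$. Evaluating $-f'(z)/\lambda$ by Proposition 3(4) gives the safe sphere, after increasing $k$ by $O(\log L)$.

*Separation from zero.* Put $b_j=e^{\beta_j}>0$. Conditions (2) become

$$\lambda\theta_i\Big(1+\prod_jb_j^{X_{ij}}\Big)=1,\qquad|X_j^\top\theta|\le1,\qquad b_j\ne1\implies X_j^\top\theta=\operatorname{sign}(b_j-1).$$

After clearing denominators, these are polynomial conditions of degree $2^{\operatorname{poly}(L)}$ in $n+p$ variables. The projection of their solution set on $b_j$ is a compact interval. Its projection on an added variable equal to $X_j^\top\theta$ is a point.

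Apply Proposition 3(5), shift the resulting polynomials by $\pm1$, and use Cauchy's lower bound on non-zero roots. We get $\delta_0=2^{-2^{\operatorname{poly}(L)}}$ such that each margin, and each number $m_j=\max_{\hat\beta}|\hat\beta_j|$, is either zero or at least $\delta_0$.

*Exact sets.* Compute $\hat z$ and $\hat\theta$ within $\varepsilon=\delta_02^{-\operatorname{poly}(L)}$, which takes $\operatorname{poly}(L)$ operations. This determines $\mathcal E_\lambda$ and the signs $\sigma_j=X_j^\top\hat\theta$ on it. By (2), the solution set is

$$\{\beta:\ X\beta=\hat z,\quad\sigma_j\beta_j\ge0\text{ for }j\in\mathcal E_\lambda,\quad\beta_j=0\text{ otherwise}\}.$$

Replace $X\beta=\hat z$ by $\|X\beta-z\|_\infty\le\varepsilon$, where $z$ is the computed approximation. The new polyhedron contains the solution set. By the bound of Hoffman (1952), whose constant is $2^{\operatorname{poly}(L)}$ for integer matrices, it lies within $\delta_0/2$ of that set. Maximizing $\sigma_j\beta_j$ over it with Proposition 3(3) gives a value in $[m_j,m_j+\delta_0/2]$. This decides whether $j\in\mathcal S_\lambda$.

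Both membership problems are thus solvable in polynomial time with a PosSLP oracle. The converse is Corollary 7: the logistic loss is curved with $t_0=1$, and $\lambda_0$ is rational because $f'(0)=-1/2$. ∎

## 6. Identification for Popular Estimators

For regression losses we obtain a dichotomy.

**Corollary 15** *Let $h$ be convex, differentiable, bounded below, and $C^4$ outside a finite set. Consider minimizing $\sum_ih(x_i^\top\beta-y_i)+\lambda\|\beta\|_1$ with rational data.*

1. *If $h$ is piecewise quadratic, with rational breakpoints and coefficients, then $\mathcal E_\lambda$ and $\mathcal S_\lambda$ are computable in polynomial time.*
2. *If $h$ is not piecewise quadratic, then computing either set is PosSLP-hard, even for designs of condition number at most 10.*

**Proof** In the first case the problem is a rational convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1980). One solution determines $\hat\theta$ and a polyhedral description of all solutions. Linear programming then gives $\mathcal S_\lambda$.

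In the second case, $h'''\ne0$ on some interval. There $h''>0$, so the interval contains a point $s$ with $h'(s)\neq0$. If $h'(s)<0$, choose a rational $y$ with $s+y>0$. Then $f(z)=h(z-y)$ is curved. If $h'(s)>0$, choose $y$ with $s+y<0$, take $f(z)=h(-z-y)$ and negate the design. Now apply Theorem 6 to $Q=2N-1$, as in Corollary 7, at any rational $\lambda\in I$. ∎

An analytic, non-quadratic convex loss that is bounded below and has $f'(0)<0$ is also curved, because the zeros of $f'''$ are isolated. This covers the probit and exponential losses, and the Poisson loss $e^z-yz$ with count $y=2$. Table 1 collects the conclusions.

| Loss | Smallest positive margin | Computing the support |
|---|---|---|
| Squared, Huber, squared hinge (rational parameters) | at least $2^{-\operatorname{poly}(L)}$ | polynomial time |
| Logistic | can be $2^{-2^{\Omega(p)}}$, and is at least $2^{-2^{\operatorname{poly}(L)}}$ | equivalent to PosSLP |
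| Probit, exponential, Poisson, log-cosh, pseudo-Huber | can be $2^{-2^{\Omega(p)}}$ | PosSLP-hard |

Table 1: Exact identification with an $\ell_1$ penalty, for rational data of size $L$. The small margins come from the first paragraph of the proof of Theorem 9, which applies to both designs and does not use the Lipschitz assumption.

## 7. Conclusion

Finite identification holds across the Gap Safe framework, but its worst-case cost separates the Lasso from every curved loss. Such a loss can evaluate arithmetic circuits even on an orthogonal design, and a Gap Safe certificate may then need exponentially many bits. For logistic regression, deciding the sign of a circuit is the only obstacle: screening relative to a refit gives a complete safe rule with polynomially many arithmetic operations. That rule is a complexity result, and we make no claim about its practical speed.

Our upper bound does not extend to $\ell_1/\ell_2$ multinomial regression with three or more classes. Its optimality conditions involve both the coefficients and their exponentials, so the algebraic separation argument fails. We do not know whether a complete safe rule exists for that model.
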